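# How Often Must a Neural Network Be Retrained to Guide Continuous Decisions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm repeatedly observes a covariate, takes a $d$-dimensional decision, and pays a random cost whose mean is unknown and convex in the decision. It learns the mean by fitting a regression model, such as a neural network. We assume nothing about the fit except a mean-square generalization bound $\Gamma/n$, and we determine how often the model must be retrained. Over $T$ periods, $O(\sqrt{d\log T})$ retrainings suffice for cumulative regret $\mathrm{poly}(d,\log T)\sqrt{\Gamma T}$, including the cost of every experiment. When $T$ lies between a fixed power of $d$ and an exponential in $d$, this number is optimal up to a constant factor: a small fraction of it forces regret $T^{0.9}$. We also obtain the tradeoff for smaller numbers of retrainings. The main tool is a geometric fact: convex functions that explain the same data cannot place much low-cost mass in different unobserved regions.

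*Key words:* neural networks; data-driven optimization; contextual bandits; convex costs; retraining

## 1. Introduction

Consider a firm that sees a covariate $X$, chooses $z$ from a convex set $\mathcal Z\subset\mathbb R^d$, and would like to solve

$$\min_{z\in\mathcal Z} f_*(X,z),\qquad f_*(x,z)=\mathbb E[Y\mid X=x,\,Z=z]. \tag{1}$$

Here $Y$ is the realized cost. The function $f_*$ is unknown. It is convex in $z$ and may depend on $x$ in any learnable way.

**Example 1 (Inventory).** A retailer stocks $d$ locations after seeing weather and calendar data. Once demand is known, it transships at least cost. The total cost is the value of a linear program with the stock levels on its right-hand side, so its expectation is convex in $z$.

**Example 2 (Pricing).** A seller offers $d$ products, with expected demand $\alpha(x)-A(x)z$ at prices $z$. If $A(x)+A(x)^\top$ is positive semidefinite, expected revenue is concave in $z$, however complicated $\alpha$ and $A$ are.

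Chen, Lagzi and Milner, hereafter CLM, approach (1) by fitting a neural network to past observations and minimizing it over $z$. They ask whether a good fit implies a good decision. Their Proposition 3 turns a mean-square error $\delta$ into an optimality gap of order $\delta^{1/(2(d_X+d+2))}$, where $d_X$ is the dimension of the covariate. It depends on the Lipschitz constant of the fitted network, and it assumes that the data already surround the optimal decision.

In high dimension, obtaining such data is the main difficulty. A firm must act on its current model, collect data, and retrain. It pays for each poor decision along the way, and also for each cycle of training and deployment. For finitely many decisions, Simchi-Levi and Xu (2022) show that $O(\log\log T)$ fits suffice for regret of order $\sqrt T$. CLM point out that this result has no evident extension to continuous decisions such as price vectors.

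We give that extension for convex costs and find the exact order of the number of fits. Our framework repeats two steps.

1. Try decisions from a proposed distribution, admitting them gradually as successive fits show that they are inexpensive.
2. Select an optimistic ensemble of convex functions that agree with the latest fit. Form the next proposal from their lower envelope, at a lower temperature.

The paper makes three contributions.

First, we convert any mean-square generalization bound $\Gamma/n$ into cumulative regret $\mathrm{poly}(d,\log T)\sqrt{\Gamma T}$, using $O(\sqrt{d\log T})$ fits (Theorem 1). The average loss per decision therefore scales as the square root of the generalization error in every dimension. The fitted networks need not be convex or Lipschitz, and no initial coverage of the optimum is needed. The covariates enter only through $\Gamma$.

Second, we prove that no policy can retrain less often by more than a constant factor (Theorem 2 and Corollary 1). In the range of Corollary 1, and up to factors polynomial in $d$ and $\log T$, the best regret with $R\ge10$ retrainings is

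$$T^{\,1-\Theta(R/\sqrt{d\log T})}$$

until it reaches $\sqrt{\Gamma T}$.

Third, we prove a geometric inequality (Lemma 2) that keeps fitting errors from accumulating. A mean-square bound lets a network wrongly dismiss a small region. If later data avoid that region, the mistake is never corrected, and the region may contain the optimum. The inequality shows that one distribution can recover all such regions at once.

## 2. Related Work

Our study draws on three streams of literature.

The first reduces contextual decisions to regression. Inverse-gap weighting is due to Abe and Long (1999). Foster and Rakhlin (2020) combine it with online regression, and Simchi-Levi and Xu (2022) with offline regression. Zhu and Mineiro (2022) implement it by rejection sampling for continuous decisions, against a smoothed benchmark. Xu and Zeevi (2020) and Qin and Zhang (2026) treat large decision sets with offline regression, under complexity conditions on the model class. Foster et al. (2021) cover convex costs with online estimation, which updates in every period. Akhavan et al. (2024) cover convex costs that vary smoothly with the covariate.

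The second concerns convex bandits and batching. Without covariates, regret $\mathrm{poly}(d,\log T)\sqrt T$ is attained by Agarwal et al. (2013) and Lattimore and György (2021), among others. The published methods with this guarantee that we know of need at least order $d$ sequential updates. Perchet et al. (2016) study batching with finitely many decisions, and our admission rule uses a pointwise version of their square-root schedule. Liu et al. (2024) obtain $O(\log\log T)$ batches for a class of continuous problems, with constants exponential in the dimension.

The third concerns optimization when queries carry no regret. Kalai and Vempala (2006) anneal in about $\sqrt d$ phases, each of which runs a long sequential random walk. We use their estimate for adjacent temperatures and replace the walk by an average of $O(1)$ fits. Nemirovski (1994) introduced parallel convex optimization. Bubeck et al. (2019) prove a lower bound of $\tilde\Omega(\sqrt d)$ rounds and an upper bound of $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds at accuracy $\epsilon$. Our hard instance modifies their wall construction so that it persists over many scales. This produces the factor $\sqrt{\log T}$ and removes the logarithmic losses.

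The derivation of Lemma 2 from the Prékopa–Leindler inequality is modeled on the proof of Minkowski's first inequality and its functional version (Cordero-Erausquin and Klartag 2015).

## 3. The Annealed Retraining Framework

In period $t=1,\dots,T$, the firm observes $X^t$, chooses $Z^t\in\mathcal Z$, and observes $Y^t$. A *policy with $R$ retrainings* divides the horizon into at most $R+1$ batches. At the start of each batch, it uses the earlier data to fix the batch length and a randomized rule from covariates to decisions. Its regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E\Big[f_*(X^t,Z^t)-\min_{z\in\mathcal Z}f_*(X^t,z)\Big].$$

Our policy takes as input the constant $\Gamma\ge1$ in the generalization bound. We assume $T\ge8\Gamma$ and put

$$\varepsilon=\sqrt{\Gamma/T},\qquad \ell=\log(1/\varepsilon)\ge1,\qquad G=\Gamma/\varepsilon=\sqrt{\Gamma T}.$$

There are $S=\lceil16\sqrt{d\ell}\rceil$ stages. The target accuracy $\omega_r$ decreases from $\omega_0=1$ to $\omega_S=\varepsilon$ according to

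$$y_r=\ell(1-r/S)^2,\qquad \omega_r=\varepsilon e^{y_r}.$$

The generalization bound is an average over covariates, so the error at a given covariate is unknown. We therefore keep $J=\lceil\log_2(1/\varepsilon)\rceil+1$ guesses of its size, indexed by $j=0,\dots,J-1$. The remaining parameters are

$$D=200d,\quad \theta=\frac1{1000D^3\log D},\quad K=\frac{12000J}{\theta^4},\quad M=\frac{100DK}{\theta^2},\quad B=20DM,$$

$$\beta_{j,r}=\frac1{2^jM\omega_r},\qquad \kappa_r=\frac{\theta^2e^{-y_r/16}}{16},\qquad k_r=\Big\lceil2\log_2\frac S{S-r+1}\Big\rceil.$$

Every distribution, decision and fitted function below depends on the covariate $x$, which we suppress. Each fit uses the pooled data of one batch and serves all covariates. When a covariate arrives, its decision rule is computed from the stored networks.

Stage $r$ starts with an incumbent decision $a_{r-1}$ and an estimate $L_{r-1}$ of the minimum cost. It investigates a distribution $p$ on $\mathcal Z$ as follows.

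**Procedure Probe($p$).** Set $\gamma_0\equiv1$ and $n=\lceil G/\omega_{r-1}\rceil$. For $i=0,\dots,k_r$:

1. Run a batch of $n$ periods. In each, draw $z\sim p$. Take $z$ with probability $G/(n\gamma_i(z))$, and take $a_{r-1}$ otherwise.
2. Fit $\hat f_i$ to this batch, and set
$$\gamma_{i+1}(z)=\max\Big\{\omega_{r-1},\ \sqrt{\varepsilon\gamma_i(z)},\ \hat f_i(z)-L_{r-1}\Big\}. \tag{2}$$

Return $(\hat f,\gamma)=(\hat f_{k_r},\gamma_{k_r})$.

The function $\gamma_i$ is a cautious estimate of the optimality gap. Since $\gamma_i\ge\omega_{r-1}$, the probability in Step 1 is at most one.

The *spread* of a distribution $q$ is the law of $U+(U-U')/D$, where $U$ and $U'$ are independent draws from $q$. Let $\mathcal C$ be the countable family of maxima of finitely many affine functions with rational coefficients. It is uniformly dense in the continuous convex functions on $\mathcal Z$. We always select the first eligible member in a fixed enumeration, which makes all choices measurable in $x$.

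**Algorithm 1 (Annealed retraining with budget $R$).** Let each $q_{j,0}$ be uniform on $\mathcal Z$, let $a_0$ be arbitrary, and let $L_0=0$. Put $\bar r=\min\{S,\lfloor R/10\rfloor\}$. For $r=1,\dots,\bar r$:

1. *Explore.* Let $p_j$ be the spread of $q_{j,r-1}$, with any draw outside $\mathcal Z$ replaced by $U$. Let $p=J^{-1}\sum_jp_j$. Obtain $(\hat f,\gamma)$ from Probe($p$).

2. *Build ensembles.* For each $j$, write $\beta=\beta_{j,r}$ and define
$$\mathcal V_j=\Big\{h\in\mathcal C:\int\frac{(h-\hat f)^2}{\varepsilon\gamma}\,dp<2^{j+2}\Big\}.$$
Start with $h_1\in\mathcal V_j$, or with $h_1=0$ if $\mathcal V_j$ is empty. Write $g$ for the pointwise minimum of the ensemble. Add a member of $\mathcal V_j$ whenever doing so multiplies $\int_{\mathcal Z}e^{-\beta g}$ by more than $1+\kappa_r$. Stop when no such member exists or the ensemble has $\lfloor1/\kappa_r\rfloor+1$ members. Let $q_{j,r}\propto e^{-\beta g}$ on $\mathcal Z$. Let $c_j$ be the mean of the density proportional to $e^{-\beta h_1}$ on $\mathcal Z$.

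3. *Update the incumbent.* Run Probe on the uniform distribution over $c_0,\dots,c_{J-1}$. Let $a_r$ be the candidate with the lowest value under the returned fit, and let $L_r$ be that value.

After stage $\bar r$, take $a_{\bar r}$ in every remaining period. Stop whenever period $T$ is reached.

## 4. From Generalization Bound to Cumulative Regret

We use three assumptions.

**Assumption 1 (Stationary data).** *The covariates are i.i.d. with law $\mu$. Given the past and $(X^t,Z^t)$, the cost $Y^t\in[0,1]$ has a fixed conditional law that depends only on $(X^t,Z^t)$, with mean $f_*(X^t,Z^t)$.*

**Assumption 2 (Convexity).** *The set $\mathcal Z$ is compact and convex, with nonempty interior. For each $x$, the function $f_*(x,\cdot)$ is continuous and convex.*

**Assumption 3 (Generalization bound).** *For every $n\le T$ and every rule $P(dz\mid x)$, the function $\hat f$ fitted to $n$ independent observations under that rule takes values in $[0,1]$ and satisfies*
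$$\mathbb E\iint(\hat f-f_*)^2\,P(dz\mid x)\,\mu(dx)\le\Gamma/n.$$

This is the counterpart of Assumption 2 of CLM. Any rate $\delta_n$ is covered by taking $\Gamma=\max\{1,\max_{n\le T}n\delta_n\}$.

**Remark 1.** Suppose a model class has pseudo-dimension $V\ge1$ and approximates $f_*$ uniformly to within $\eta$. Least squares followed by clipping then satisfies Assumption 3 with
$$\Gamma=O(V\log T+T\eta^2) \tag{3}$$
(Györfi et al. 2002, Theorem 11.5). ReLU networks with $W$ weights and $L$ layers have $V=O(WL\log W)$, with no restriction on the size of the weights (Bartlett et al. 2019). □

For the analysis, let all $\bar r$ stages finish even if they pass period $T$. This can only increase regret. Every batch has length at most $\lceil G/\varepsilon\rceil=T$, so Assumption 3 applies to it.

Fix a covariate $x$, and write $f=f_*(x,\cdot)$ and $\Delta=f-\min f$. Number all the fits by $i$, with batch lengths $n_i$ and decision rules $P_i$, and define

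$$\Lambda=\Lambda(x)=1+\frac1\Gamma\sum_i n_i\int(\hat f_i-f)^2\,P_i(dz\mid x).$$

If there are $R'$ fits, then Assumption 3, applied conditionally on the past, gives

$$\mathbb E\int\Lambda\,d\mu\le1+R'. \tag{4}$$

The *cost* of batch $i$ at $x$ is $n_i\int\Delta\,dP_i$. Lemmas 1 and 3 below are deterministic. They hold for every $x$ and every realization of the fits.

**Lemma 1 (Inexpensive probing).** *Suppose $\Delta(a_{r-1})\le b$ and $|L_{r-1}-\min f|\le b$. For any $p$, Probe($p$) in stage $r$ has the following properties.*

*(a) Each batch costs at most $G(1+\sqrt\Lambda+3b/\omega_{r-1})$.*

*(b) There is a function $\zeta\ge0$ with $\int\zeta^2dp\le\Lambda$ such that, pointwise,*
$$|\hat f-f|\le\zeta\sqrt{\varepsilon\gamma},\qquad \gamma\le2\Delta+2b+4(1+\zeta)^2\omega_{r-1}.$$

Part (a) holds even when $p$ consists of very poor decisions, so wrong guesses $j$ do little harm. Part (b) says that good decisions are evaluated accurately and poor ones roughly. The next lemma shows that this is enough. We write $u\wedge v=\min\{u,v\}$.

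**Lemma 2 (Plausible convex functions share their low-cost regions).** *Let $F,H_1,\dots,H_m$ be continuous convex functions on $\mathcal Z$, with $\min F=0$. Put $I=\int_{\mathcal Z}e^{-F}$, and let $\nu$ be the spread of the density $\pi=e^{-F}/I$. Suppose there is a measurable set $E\subset\mathcal Z$ with $\nu(E)\le\theta$ such that*
$$|H_i\wedge2D-F\wedge2D|\le\theta\quad\text{on }\mathcal Z\setminus E,\text{ for all }i.$$
*Then*
$$\int_{\mathcal Z}e^{-\min_iH_i}\le\tfrac54I,\qquad\text{and}\qquad\int_{\{F\le D\}}e^{-H_i}\ge0.99\,I\ \text{ for all }i.$$

The first bound does not depend on $m$. Consequently, Step 2 of Algorithm 1 soon runs out of functions that add new mass. At that point the ensemble covers almost all the low-cost mass of every plausible function, including the true one. The uncovered mass is reset to $O(\kappa_r)$ in each stage, and so it does not accumulate.

**Lemma 3 (Progress).** *For $0\le r\le\bar r$, both $\Delta(a_r)$ and $|L_r-\min f|$ are at most $B\Lambda\omega_r$.*

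These bounds grow at most linearly in $\Lambda$, so they can be averaged over covariates using (4).

**Theorem 1 (Regret and retraining).** *Let Assumptions 1–3 hold, with $T\ge8\Gamma$ and $R\ge10$. Algorithm 1 retrains at most $\min\{R,170\sqrt{d\ell}\}$ times. For an absolute constant $C$,*
$$\mathrm{Reg}(T)\le C\,d^{21}\log^6(2d)\,\ell^2\left[\sqrt{\Gamma T}+T\exp\Big(-\frac R{340}\sqrt{\frac\ell d}\Big)\right].$$
*If $R\ge10S$, the second term in the brackets can be omitted.*

The proofs are in Section EC.2. The count arises as follows. At accuracy $\varepsilon e^y$, the firm can afford about $e^y$ times more data than it needs. The surplus pays for a change of distribution of size $e^{O(y)}$, which permits a step of order $\sqrt{y/d}$ in log-temperature. Admitting the new decisions safely takes order $\log(e\ell/y)$ fits. The total is of order

$$\int_0^\ell\sqrt{d/y}\,\log(e\ell/y)\,dy=6\sqrt{d\ell}.$$

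**Remark 2.** CLM evaluate a final decision. By Lemma 3 and (4), the rule $a_S$ has expected optimality gap $\mathrm{poly}(d,\ell)\sqrt{\Gamma/T}$ at a fresh covariate. It uses $O(\sqrt{d\ell})$ batches of at most $T$ observations. As CLM observe, in the newsvendor problem the cost of any order can be computed from recorded demand. There, the whole procedure can be run on historical data. □

## 5. The Necessary Number of Retrainings

The lower bound applies to every policy, whether or not it uses regression. It needs neither covariates nor noise.

**Theorem 2 (Lower bound).** *Let $\mathcal Z=[-1,1]^d$, $9d\le T\le e^{d/512}$, and $R+1\le d/2$. There is a family of convex, 1-Lipschitz functions $\mathcal Z\to[0,1]$ with two properties.*

*(a) A single least-squares procedure satisfies Assumption 3 on the whole family, with $\Gamma=O(d^2\log^2T)$.*

*(b) Every policy with $R$ retrainings has, on some member $f_*$ with $Y=f_*(Z)$,*
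$$\mathrm{Reg}(T)\ge\frac T{9d}\exp\Big(-46(R+1)\sqrt{\frac{\log T}d}\Big).$$

The instance hides a sequence of orthogonal directions. A batch reveals only the next one, and each direction is worth only a factor $1-O(\sqrt{\log T/d})$ in the optimality gap. By part (a), these objectives are easy to predict. The difficulty lies in finding where to collect the data.

**Corollary 1 (The threshold).** *There is an absolute constant $C'$ such that the following holds on $\mathcal Z=[-1,1]^d$. Let $d\ge2$, $d^{C'}\le T\le e^{d/512}$, and $C'd^2\log^2T\le\Gamma\le\sqrt T$.*

*(a) With at most $170\sqrt{d\log T}$ retrainings, regret $\mathrm{poly}(d,\log T)\sqrt{\Gamma T}\le T^{0.8}$ is attainable on every instance satisfying Assumptions 1–3.*

*(b) If $R+1\le\sqrt{d\log T}/1000$, every policy with $R$ retrainings has regret at least $T^{0.9}$ on some such instance.*

## 6. Practical Considerations and Concluding Remarks

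For convex costs, a mean-square generalization bound is all that a firm needs from its learning method. In the range of Corollary 1, the firm must retrain $\Theta(\sqrt{d\log T})$ times. Part (b) of that corollary shows that even a modest improvement over linear regret requires this many retrainings. A constant multiple then suffices for square-root regret.

The result has four limits.

- The factor $d^{21}$ and the constants are not optimized. We claim sharpness for the number of retrainings, not for this factor.
- Step 2 of Algorithm 1 searches over convex functions, and we do not claim that it runs in polynomial time.
- Convexity is assumed globally. This covers the newsvendor objective of CLM and concave linear-demand revenue, but not their logit or call center objectives in general.
- The lower bound is proved for $\log T\le d/512$. The upper bound holds for longer horizons too, but we do not claim it is tight there.

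An efficient implementation with the same number of retrainings is the most useful open question.

## References

Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Agarwal A, Foster DP, Hsu D, Kakade SM, Rakhlin A (2013) Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23(1).

Akhavan A, Lounici K, Pontil M, Tsybakov AB (2024) A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714.

Ball K (1997) An elementary introduction to modern convex geometry. *Flavors of Geometry*.

Bartlett PL, Harvey N, Liaw C, Mehrabian A (2019) Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

Bubeck S, Jiang Q, Lee YT, Li Y, Sidford A (2019) Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.

Chen N, Lagzi S, Milner J. Using neural networks to guide data-driven operational decisions. Manuscript.

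Cordero-Erausquin D, Klartag B (2015) Moment measures. *J. Funct. Anal.* 268(12).

Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926.

Györfi L, Kohler M, Krzyżak A, Walk H (2002) *A Distribution-Free Theory of Nonparametric Regression* (Springer).

Kalai AT, Vempala S (2006) Simulated annealing for convex optimization. *Math. Oper. Res.* 31(2).

Lattimore T, György A (2021) Improved regret for zeroth-order stochastic convex bandits. *COLT*.

Liu Y, Shu Y, Wang T (2024) Batched stochastic bandit for nondegenerate functions. arXiv:2405.05733.

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30(3).

Nemirovski A (1994) On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10(4).

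Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Ann. Statist.* 44(2).

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Qin H, Zhang C (2026) Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.

Rogers CA, Shephard GC (1957) The difference body of a convex body. *Arch. Math.* 8.

Simchi-Levi D, Xu Y (2022) Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* 47(3).

Xu Y, Zeevi A (2020) Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.

Zhu Y, Mineiro P (2022) Contextual bandits with smooth regret: Efficient learning in continuous action spaces. arXiv:2207.05849.

# E-Companion

## EC.1. Standard Results

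We use four published facts.

**(F1) Prékopa–Leindler inequality** (Prékopa 1973). Let $0<\lambda<1$. If nonnegative measurable functions satisfy $\Phi((1-\lambda)u+\lambda v)\ge\phi_0(u)^{1-\lambda}\phi_1(v)^\lambda$ for all $u,v$, then $\int\Phi\ge(\int\phi_0)^{1-\lambda}(\int\phi_1)^\lambda$. Consequently, marginals of log-concave functions are log-concave.

**(F2) Difference bodies** (Rogers and Shephard 1957). A convex body $A\subset\mathbb R^d$ satisfies $\mathrm{vol}(A-A)\le4^d\,\mathrm{vol}(A)$.

**(F3) Centroids** (Lovász and Vempala 2007). A log-concave density gives mass at least $1/e$ to every halfspace containing its mean.

**(F4) Spherical caps** (Ball 1997). If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $u$ is a unit vector, then $\mathbb P(|v\cdot u|>t)\le2e^{-nt^2/2}$.

The next estimates are standard in annealing (Kalai and Vempala 2006).

**Lemma EC.1.** *Let $F$ be continuous and convex on $\mathcal Z$, with minimum zero. Put $I(\beta)=\int_{\mathcal Z}e^{-\beta F}$ and $\pi_\beta=e^{-\beta F}/I(\beta)$.*

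*(a) $\pi_1(F>D)\le2^de^{-D/2}\le\theta$.*

*(b) If $\beta'=e^\sigma\beta$ with $\sigma\ge0$, then $\int\pi_{\beta'}^2/\pi_\beta\le e^{d\sigma^2}$.*

*Proof.* Place a minimizer at the origin. Then $F(z/2)\le F(z)/2$, so $I(1/2)\le2^dI(1)$. Part (a) follows because $e^{-F}\le e^{-D/2}e^{-F/2}$ on $\{F>D\}$.

For (b), extend $F$ by $+\infty$ outside $\mathcal Z$. The function $(w,\beta)\mapsto\beta F(w/\beta)$ is jointly convex. By (F1), $\beta^dI(\beta)=\int e^{-\beta F(w/\beta)}dw$ is log-concave in $\beta$. Therefore

$$\int\frac{\pi_{\beta'}^2}{\pi_\beta}=\frac{I(2\beta'-\beta)I(\beta)}{I(\beta')^2}\le\Big(\frac{e^{2\sigma}}{2e^\sigma-1}\Big)^d.$$

The function $2\sigma-\log(2e^\sigma-1)$ and its derivative vanish at zero. Its second derivative is $2e^\sigma/(2e^\sigma-1)^2\le2$. The function is thus at most $\sigma^2$. □

## EC.2. Proofs

### Proof of Lemma 1

Write $\omega=\omega_{r-1}$, $L=L_{r-1}$ and $k=k_r$. Define

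$$\zeta^2=\sum_{i=0}^k\frac{(\hat f_i-f)^2}{\varepsilon\gamma_i}.$$

In batch $i$, the decision law multiplied by $n$ dominates the measure $(G/\gamma_i)\,dp$. Since $G\varepsilon=\Gamma$, we get $\int\zeta^2dp\le\Lambda$. By definition, $|\hat f_i-f|\le\zeta\sqrt{\varepsilon\gamma_i}$ for every $i$.

(a) For $i\ge1$, rule (2) gives

$$\Delta=(f-\hat f_{i-1})+(\hat f_{i-1}-L)+(L-\min f)\le\zeta\gamma_i+\gamma_i+b.$$

Hence $\Delta/\gamma_i\le\zeta+1+b/\omega$. This also holds for $i=0$, because $\Delta\le1=\gamma_0$. The batch costs at most $G\int(\Delta/\gamma_i)\,dp+nb$. Now use $\int\zeta\,dp\le\sqrt\Lambda$ and $n\le2G/\omega$.

(b) Fix $z$, and put $V=\Delta+b+\omega$ and $c=4(1+\zeta)^2$. Since $\hat f_i-L\le\Delta+b+\zeta\sqrt{\varepsilon\gamma_i}$,

$$\gamma_{i+1}\le V+(1+\zeta)\sqrt{\varepsilon\gamma_i}\le\max\{2V,\sqrt{c\varepsilon\gamma_i}\}.$$

We claim that $\gamma_i\le\max\{2V,c\,\varepsilon^{1-2^{-i}}\}$. This holds for $i=0$. The induction step follows from

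$$\sqrt{c\varepsilon\cdot c\,\varepsilon^{1-2^{-i}}}=c\,\varepsilon^{1-2^{-i-1}}\qquad\text{and}\qquad\sqrt{c\varepsilon\cdot2V}\le\max\{2V,c\varepsilon\}.$$

Our choice of $k$ gives $2^{-k}\le(1-(r-1)/S)^2$, so $\varepsilon^{1-2^{-k}}\le\omega$. Thus $\gamma_k\le\max\{2V,c\omega\}\le2\Delta+2b+c\omega$. □

### Proof of Lemma 2

Translate so that $F(0)=0$. Put $s=1/D$, $A=\{F\le D\}$ and $g=\min_iH_i$. The set $A$ is a convex body, and $\pi(A)\ge1-\theta$ by Lemma EC.1(a). Let $\|\cdot\|$ be the norm with unit ball $A-A$. Then $\|u\|\le1$ on $A$.

For $z\in\mathcal Z\setminus E$, the hypothesis gives two implications:

$$F(z)\le D\ \Rightarrow\ H_i(z)\le F(z)+\theta,\qquad H_i(z)\le D+2\ \Rightarrow\ F(z)\le H_i(z)+\theta. \tag{EC.1}$$

**Step 1: the spread covers small displacements.** The density of $\nu$ is

$$\nu(z)=(1+s)^{-d}\int\pi\Big(\frac{z+sw}{1+s}\Big)\pi(w)\,dw.$$

We show that

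$$\pi(u)\le8\nu(z)\qquad\text{whenever }u\in A\text{ and }\|z-u\|\le s^2. \tag{EC.2}$$

Write $z=u+s^2(a-a')$ with $a,a'\in A$, and let $A'=(1-s)A+sa'$. For $w\in A'$, the point $w'=w+s(a-a')$ lies in $A$, and $z+sw=u+sw'$. By convexity,

$$F\Big(\frac{z+sw}{1+s}\Big)\le F(u)+sD=F(u)+1.$$

Likewise $F((1-s)u'+sa')\le F(u')+1$ for $u'\in A$. Hence $\pi(A')\ge(1-s)^de^{-1}\pi(A)$. Since $sd=1/200$,

$$\nu(z)\ge\Big(\frac{1-s}{1+s}\Big)^de^{-2}(1-\theta)\,\pi(u)\ge\pi(u)/8.$$

This proves (EC.2).

Taking $z=u$ shows that $A_0=A\setminus E$ has $\pi(A_0)\ge1-9\theta$. By (EC.1),

$$\int_Ae^{-H_i}\ge e^{-\theta}(1-9\theta)I\ge0.99I,$$

which is the second claim of the lemma.

**Step 2: every $H_i$ grows away from $A$.** We show that

$$g(v)\ge\|v\|/8-4d\qquad\text{for all }v\in\mathcal Z. \tag{EC.3}$$

Fix $H=H_i$ and $v$. Put $t=s^2/(\|v\|+1)$ and $\varphi(u)=(1-t)u+tv$. If $tH(v)>1$, then $H(v)>\|v\|$ and there is nothing to prove. So assume $tH(v)\le1$.

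For $u\in A$ we have $\|\varphi(u)-u\|\le s^2$. By (EC.2) and a change of variables,

$$\pi\{u\in A:\varphi(u)\in E\}\le8(1-t)^{-d}\nu(E)\le9\theta.$$

Thus $A_1=\{u\in A_0:\varphi(u)\notin E\}$ has $\pi(A_1)\ge1-18\theta$.

For $u\in A_1$, convexity and the first implication in (EC.1) give

$$H(\varphi(u))\le F(u)+\theta+tH(v)\le D+2.$$

The second implication then gives $F(\varphi(u))\le F(u)+2\theta+tH(v)$. Setting $\alpha=tH(v)+2\theta+2td$, we obtain

$$(1-t)^d\pi(\varphi(u))\ge e^{-\alpha}\pi(u)\qquad\text{on }A_1. \tag{EC.4}$$

The left side is the density of $\varphi^{-1}(U)$, where $U\sim\pi$.

Suppose first that $\|v\|\le3$. Integrating (EC.4) gives $\alpha\ge\log(1-18\theta)\ge-19\theta$. Hence

$$H(v)\ge-2d-21\theta/t\ge-2d-84\theta D^2\ge-3d,$$

which is enough.

Now suppose that $\|v\|>3$. By (EC.4), the total variation distance between $U$ and $\varphi^{-1}(U)$ is at most $18\theta+\alpha_+$. Bijections preserve this distance. By the triangle inequality, the distance between $U$ and $\varphi^n(U)$ is at most $n(18\theta+\alpha_+)$.

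Take $n=4D^2$, so that $nt=4/(\|v\|+1)<1$. Then $\varphi^n(u)=(1-\tau)u+\tau v$, where $\tau=1-(1-t)^n>nt/2$. For $u\in A$,

$$\|\varphi^n(u)\|\ge\tau(\|v\|+1)-1>1.$$

So $\varphi^n(A)$ is disjoint from $A$, and the distance between $U$ and $\varphi^n(U)$ is at least $1-2\theta$.

It follows that $\alpha_+\ge1/n-20\theta>0$. Since $44n\theta\le1$, we get $tH(v)\ge1/(2n)-2td$. That is, $H(v)\ge(\|v\|+1)/8-2d$. This proves (EC.3).

**Step 3: high values contribute little.** Let $Q=D\log D$ and $W=\{v\in\mathcal Z:g(v)\le Q\}$. By (EC.3), outside $W$ we have $e^{-g}\le e^{-Q/2+2d}e^{-\|v\|/16}$. Also,

$$\int_{\mathbb R^d}e^{-\|v\|/16}dv=16^dd!\,\mathrm{vol}(A-A),\qquad \mathrm{vol}(A)\le e^DI.$$

Using (F2),

$$\int_{\mathcal Z\setminus W}e^{-g}\le e^{-Q/2+2d+D}(64d)^dI\le0.01I. \tag{EC.5}$$

**Step 4: the remaining mass.** By (EC.3), $\|v\|+1\le9Q$ on $W$. Put

$$\lambda=\frac{s^2}{9Q},\qquad\phi_0=\pi\mathbf 1_{A_0},\qquad\phi_1=\frac{e^{-g}}I\mathbf 1_W.$$

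Take $u\in A_0$ and $v\in W$, and let $z=(1-\lambda)u+\lambda v$. Then $z\in\mathcal Z$ and $\|z-u\|\le s^2$.

If $z\notin E$, choose $i$ with $H_i(v)=g(v)$. Then

$$H_i(z)\le(1-\lambda)F(u)+\lambda g(v)+\theta\le D+2.$$

By (EC.1), $F(z)\le(1-\lambda)F(u)+\lambda g(v)+2\theta$. Hence $\phi_0(u)^{1-\lambda}\phi_1(v)^\lambda\le e^{2\theta}\pi(z)$.

If $z\in E$, then (EC.2) and (EC.3) give

$$\phi_0(u)^{1-\lambda}\phi_1(v)^\lambda=\pi(u)e^{\lambda(F(u)-g(v))}\le\pi(u)e^{\lambda(D+4d)}\le9\nu(z).$$

We may therefore apply (F1) with $\Phi=e^{2\theta}\pi+9\nu\mathbf 1_E$. This yields

$$(1-9\theta)\Big(\int\phi_1\Big)^\lambda\le e^{2\theta}+9\theta.$$

So $\int\phi_1\le e^{21\theta/\lambda}=e^{0.189}<1.21$. Adding (EC.5) completes the proof. □

### Proof of Lemma 3

Put $b_r=B\Lambda\omega_r$. If $\Lambda>2^{J-1}$, then $b_r\ge1$ and the lemma is trivial. Otherwise fix $j\le J-1$ with $\Lambda\le2^j<2\Lambda$. Let $\pi_r$ be the density proportional to $e^{-\beta_{j,r}f}$ on $\mathcal Z$. We prove the lemma by induction on $r$, together with the coverage property

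$$\int(\pi_r-3q_{j,r})_+\le2\kappa_r. \tag{EC.6}$$

For $r=0$, we have $b_0\ge1$. Also $\beta_{j,0}\le1$, so $\pi_0\le e\,q_{j,0}$. Assume now that both claims hold for $r-1$, and write $y=y_r$ and $\beta=\beta_{j,r}$.

**Step 1: the schedule.** Let $\sigma=y_{r-1}-y_r=\ell(2(S-r)+1)/S^2$, so that $\beta=e^\sigma\beta_{j,r-1}$. Since $S^2\ge256d\ell$,

$$d\sigma^2\le\frac{8d\ell}{S^2}\,y+\frac{2d\ell^2}{S^4}\le\frac y{32}+2^{-15},\qquad \sigma\le16\sigma^2+\frac1{64}\le\frac y2+\frac1{32}.$$

Put $\chi=\int\pi_r^2/\pi_{r-1}$. These inequalities and Lemma EC.1(b) give

$$\chi^2\le2e^{y/16},\qquad\frac{\varepsilon\omega_{r-1}}{\omega_r^2}=e^{\sigma-y}\le1.04\,e^{-y/2}. \tag{EC.7}$$

**Step 2: the exceptional set is small.** Apply Lemma 1(b), with $b=b_{r-1}$, to the first probe of the stage. It gives $\int(f-\hat f)^2/(\varepsilon\gamma)\,dp\le2^j$. Since $\gamma$ is bounded below by a positive constant, $f$ is a uniform limit of members of $\mathcal V_j$. In particular, $\mathcal V_j$ is nonempty.

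Let $h_1,\dots,h_m$ be the ensemble, so $m\le2/\kappa_r$. Put $\zeta_i=|h_i-f|/\sqrt{\varepsilon\gamma}$. The triangle inequality gives $\int\zeta_i^2dp\le9\cdot2^j$. Let $K_r=Ke^{y/8}$, and define

$$E=\big\{z\in\mathcal Z:\max\{\zeta,\zeta_1,\dots,\zeta_m\}^2>2^jK_r\big\}.$$

By Markov's inequality and $p_j\le Jp$,

$$p_j(E)\le\frac{10Jm}{K_r}\le\frac{\theta^2e^{-y/16}}{36}.$$

Let $\tilde E=\{(u,u'):u+(u-u')/D\in E\}$, so that $q_{j,r-1}^{\otimes2}(\tilde E)\le p_j(E)$. By (EC.6) for $r-1$, the measure $\pi_{r-1}$ is at most $3q_{j,r-1}$ plus a measure of mass $2\kappa_{r-1}\le2\kappa_r$. Splitting $\pi_{r-1}$ into $\pi_{r-1}\wedge3q_{j,r-1}$ and the remainder gives

$$\pi_{r-1}^{\otimes2}(\tilde E)\le9p_j(E)+4\kappa_r.$$

Let $\nu$ be the spread of $\pi_r$. By Cauchy–Schwarz and (EC.7),

$$\nu(E)^2=\pi_r^{\otimes2}(\tilde E)^2\le\chi^2\,\pi_{r-1}^{\otimes2}(\tilde E)\le2e^{y/16}\big(9p_j(E)+4\kappa_r\big)\le\theta^2.$$

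**Step 3: the ensemble is accurate elsewhere.** Put $F=\beta\Delta$ and $H_i=\beta(h_i-\min f)$. Off $E$, Lemma 1(b) gives

$$\gamma\le2\Delta+(2B+16K_r)2^j\omega_{r-1}.$$

Off $E$ we also have $(h_i-f)^2\le2^jK_r\varepsilon\gamma$. Using $\beta=1/(2^jM\omega_r)$ and (EC.7),

$$\begin{aligned}(H_i-F)^2&\le\frac{2K_re^{-y}}MF+\frac{K_r(2B+16K_r)}{M^2}\cdot\frac{\varepsilon\omega_{r-1}}{\omega_r^2}\\&\le\frac{2K}MF+1.04\Big(\frac{40DK}M+\frac{16K^2}{M^2}\Big)\le\theta^2\Big(\frac F{50D}+\frac12\Big).\end{aligned}$$

Where $F\le25D$, this gives $|H_i-F|\le\theta$. Where $F>25D$, it gives $H_i\ge F/2>2D$. The hypotheses of Lemma 2 therefore hold. With $I=\int e^{-\beta f}$ and $A=\{\beta\Delta\le D\}$, we conclude that

$$\int e^{-\beta g}\le\tfrac54I,\qquad\int_Ae^{-\beta h_1}\ge0.99I. \tag{EC.8}$$

**Step 4: coverage is restored.** If the ensemble had reached its size limit, we would have

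$$\int e^{-\beta g}\ge(1+\kappa_r)^{\lfloor1/\kappa_r\rfloor}\cdot0.99I\ge1.48I,$$

contrary to (EC.8). So the construction stopped because

$$\int(e^{-\beta h}-e^{-\beta g})_+\le\kappa_r\int e^{-\beta g}\qquad\text{for every }h\in\mathcal V_j.$$

By uniform approximation, the same holds for $h=f$. Divide by $I$, and use (EC.8) together with $e^{-\beta g}/I\le\frac54q_{j,r}$. This proves (EC.6) for $r$.

**Step 5: the incumbent improves.** By (EC.8), the log-concave density proportional to $e^{-\beta h_1}$ gives $A$ mass at least $0.99/1.25>1-1/e$. If its mean $c_j$ lay outside $A$, some halfspace containing $c_j$ would miss $A$, contradicting (F3). Hence

$$\Delta(c_j)\le D/\beta\le2DM\Lambda\omega_r=b_r/10.$$

Now apply Lemma 1(b) to the second probe, whose output we again call $(\hat f,\gamma)$. Every candidate has probability at least $1/J$. So at every candidate, $\zeta^2\le J\Lambda$ and $\gamma\le2\Delta+3B\Lambda\omega_{r-1}$. By (EC.7) and $B\ge400J$, at every candidate,

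$$|\hat f-f|\le\sqrt{2J\Lambda\varepsilon\Delta}+2\sqrt{JB}\,\Lambda\omega_r\le\frac\Delta2+J\Lambda\varepsilon+\frac{b_r}{10}\le\frac\Delta2+\frac{b_r}8.$$

Since $L_r=\hat f(a_r)\le\hat f(c_j)$,

$$\frac{\Delta(a_r)}2-\frac{b_r}8\le L_r-\min f\le\frac32\Delta(c_j)+\frac{b_r}8.$$

Thus $\Delta(a_r)\le0.8\,b_r$ and $|L_r-\min f|\le b_r$. This completes the induction. □

### Proof of Theorem 1

Since $S!\ge(S/e)^S$,

$$\sum_{r=1}^Sk_r\le S+2\log_2(S^S/S!)\le4S.$$

The sequence $k_r$ is nondecreasing, so $\sum_{r\le\bar r}k_r\le4\bar r$. Also $S\le17\sqrt{d\ell}$. The number of fits is therefore

$$R'=2\sum_{r\le\bar r}(k_r+1)\le10\bar r\le\min\{R,170\sqrt{d\ell}\}.$$

By Lemmas 1(a) and 3, each probing batch costs at most $G(1+\sqrt\Lambda+3B\Lambda)\le5GB\Lambda$ at $x$. The final batch costs at most $TB\Lambda\omega_{\bar r}$. The rule in each batch is fixed before its covariates are drawn, so its expected regret is the expected $\mu$-average of its cost. By (4),

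$$\mathrm{Reg}(T)\le B(1+R')\,(5GR'+T\omega_{\bar r}).$$

Here $B=O(\ell\,d^{20}\log^6(2d))$ and $R'(1+R')=O(d\ell)$.

If $\bar r=S$, then $T\omega_{\bar r}=G$. Otherwise $\bar r=\lfloor R/10\rfloor\ge R/20$, and

$$\omega_{\bar r}=\varepsilon^{1-(1-\bar r/S)^2}\le e^{-\ell\bar r/S}\le\exp\Big(-\frac R{340}\sqrt{\frac\ell d}\Big).\qquad\square$$

### Proof of Theorem 2

In this proof, $\|\cdot\|$ is the Euclidean norm. Put

$$k=R+1,\qquad t=\sqrt{8\log T/d}\le1/8,\qquad\rho=1-4t.$$

**Step 1: the family.** Let $v_1,\dots,v_k$ be orthonormal vectors. Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$, with $P_0$ the identity. For $0\le j\le k$, define

$$W_j(z)=\max\{u\cdot z:\ \|u\|\le1,\ |u\cdot v_i|\le t\text{ for all }i\le j\}.$$

Set

$$\psi_i(z)=\rho^i\big[\rho^i+W_k(P_{i-1}z)-2v_i\cdot z\big],\qquad\Psi=\max_{1\le i\le k}\psi_i,\qquad f_*(z)=\frac12+\frac{\Psi(\sqrt d\,z)}{8d}.$$

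The function $\Psi$ is convex and 3-Lipschitz, and $|\Psi(z)|\le1+3\|z\|$. So $f_*$ is convex and 1-Lipschitz on $\mathbb R^d$, and it maps $\mathcal Z$ into $[0,1]$.

Let $z^\circ=\sum_i\rho^iv_i$. Then $z^\circ/\sqrt d\in\mathcal Z$, and

$$W_k(P_{i-1}z^\circ)\le\frac{t\rho^i}{1-\rho}=\frac{\rho^i}4.$$

Hence $\psi_i(z^\circ)<0$ for every $i$, and $\min_{\mathcal Z}f_*\le1/2$.

**Step 2: proof of (a).** All members of the family are compositions of one 1-Lipschitz function with orthogonal matrices. These matrices have a net of radius $(dT)^{-1/2}$ in operator norm with at most $(3\sqrt{dT})^{d^2}\le T^{d^2}$ elements. The corresponding finite class has pseudo-dimension at most $d^2\log_2T$. It approximates every member to within $T^{-1/2}$ on $\mathcal Z$. Now apply (3).

**Step 3: typical points reveal one direction.** Call $z$ *$j$-typical* if $|v_i\cdot z|\le tw$ for all $i\ge j$, where $w=\|P_{j-1}z\|$. This property is unchanged by scaling $z$.

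For such a point, $W_k(P_{j-1}z)=w$, because the unit vector along $P_{j-1}z$ is feasible when $w>0$. Consequently,

$$\psi_j(z)\ge\rho^j[\rho^j+(1-2t)w],\qquad\psi_i(z)\le\rho^i[\rho^i+(1+2t)w]\quad(i>j).$$

Since $\rho(1+2t)\le1-2t$, the terms with $i>j$ do not affect $\Psi(z)$. Moreover, $\Psi(z)\ge\rho^{2k}$.

For $i\le j$, we claim that $W_k(P_{i-1}z)=W_{j-1}(P_{i-1}z)$. The left side is at most the right. Conversely, take a maximizer $u$ for the right side. Replace its component $P_{j-1}u$ by $\|P_{j-1}u\|\,P_{j-1}z/w$, or by zero if $w=0$. This does not lower the objective or increase the norm, and it preserves the first $j-1$ constraints. By typicality, the new vector satisfies the remaining constraints as well. This proves the claim.

Thus, at every $j$-typical point, $\Psi$ equals

$$\Psi_j(z)=\max_{i\le j}\rho^i\big[\rho^i+W_{j-1}(P_{i-1}z)-2v_i\cdot z\big],$$

which depends only on $v_1,\dots,v_j$.

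**Step 4: proof of (b).** Draw $(v_1,\dots,v_k)$ uniformly from the orthonormal frames. Consider an auxiliary run of the policy, with the same internal randomness, in which a decision $z$ in batch $j$ receives the response $\frac12+\Psi_j(\sqrt d\,z)/(8d)$.

In this run, the length and decisions of batch $j$ depend only on $v_1,\dots,v_{j-1}$ and the internal randomness. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By (F4), each decision in batch $j$ fails to be $j$-typical with probability at most $2ke^{-dt^2/4}\le d/T^2$.

There are $T$ decisions in total. So with probability at least $1-d/T\ge8/9$, each one is typical for its batch. On that event, Step 3 shows, batch by batch, that the auxiliary and actual runs coincide. Every decision then has optimality gap at least $\rho^{2k}/(8d)$.

Since $\rho\ge e^{-8t}$, the regret averaged over frames is at least

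$$\frac{T\rho^{2k}}{9d}\ge\frac T{9d}\,e^{-16tk}\ge\frac T{9d}\exp\Big(-46(R+1)\sqrt{\frac{\log T}d}\Big).$$

Some frame attains at least this average. □

### Proof of Corollary 1

For (a), apply Theorem 1 with $R=10S\le170\sqrt{d\log T}$. We have $\sqrt{\Gamma T}\le T^{3/4}$ and $\ell\le d$. The prefactor is thus polynomial in $d$, and it is at most $T^{0.05}$ once $C'$ is large enough.

For (b), the hypotheses of Theorem 2 hold, and its family satisfies Assumption 3 with the given $\Gamma$ when $C'$ is large enough. The regret on some member is at least $T^{0.954}/(9d)\ge T^{0.9}$. □
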